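# Learning a Voter Model Network from Its Consensus Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a voter model on $n$ nodes whose evolution is hidden. For each realization, only the initial opinions, the consensus time and the winning opinion are recorded. We show that these records determine the network. For every irreducible reversible interaction matrix without self-loops, a linear program estimates the matrix with polynomial sampling complexity. In particular, every connected undirected graph can be recovered exactly from $n^{O(1)}$ realizations with random initial opinions. For regular expanders of fixed degree, we show that the sampling complexity is of order exactly $n^4\log n$. Above this order, an efficient algorithm recovers the graph. Below it, no estimator finds a constant fraction of the edges, even if the graph is known up to relabeling. The upper bounds rest on a structural property of consensus time: its tail is asymptotically quadratic in the initial state, and the quadratic form is a conditionally negative definite solution of a Lyapunov equation. We also show that recovery can fail for nonreversible matrices and for synchronous updates.

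## 1 Introduction

Interacting particle systems are a standard way to describe how local imitation produces collective decisions (Liggett, 1985). The simplest is the voter model (Holley and Liggett, 1975), in which individuals copy the opinions of random neighbors until all agree. On a finite network, one can ask how the network determines the time to consensus, and how the network can be inferred from data. Vojnovic and Zhou (2022) connected these questions. The process is absorbing, so the consensus time limits the amount of data in a realization. In this paper, the consensus time itself is the data.

We study the classical continuous-time voter model $\{X_t\}_{t\ge0}$ on $\{-1,1\}^n$, with initial distribution $\mu$ and a stochastic matrix $A$ of node interaction parameters. Each node $u$ is activated at rate one, and then copies the state of node $v$ with probability $a_{u,v}$. Let $\tau$ be the consensus time and $W\in\{-1,1\}$ the winning opinion. We call
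$$
(X_0,\ \tau,\ W)
$$
the *outcome* of a realization. The problem is to estimate $A$ from $m$ independent outcomes. This is the position of an observer who knows where the members of a group started, what they decided and how long they took, but sees none of their deliberation.

There are good reasons to expect outcomes to say little about $A$. The law of $W$ given $X_0$ depends only on the stationary distribution of $A$, so it is the same for all connected regular graphs. On expanders, the rescaled consensus time has a limit law that does not depend on the graph (Oliveira, 2013), and of order $n^2$ hidden updates separate the initial state from consensus. We show that the whole network can nevertheless be recovered, and we determine the cost of doing so on expanders.

### 1.1 Related work

Work on consensus time has mostly concerned the forward problem of bounding or approximating it on a given graph, e.g. Cox (1989), Hassin and Peleg (2001), and Oliveira (2013). The main tool is duality with coalescing random walks. The exponential decay rate of the tail of $\tau$ is known to be that of the meeting time of two walks (Ben-Ari et al., 2021). Linear equations for meeting times are used by Allen et al. (2017) and McAvoy (2026). We invert equations of this kind.

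The closest work on inference uses observed transitions of the synchronous voter model. Vojnovic and Zhou (2022) analyzed a penalized likelihood estimator based on complete trajectories. They also derived a Lyapunov equation for the state correlation matrix, which they used to bound its smallest eigenvalue. Du et al. (2025) showed that $M$ trajectories of length $T$ recover a directed Erdős–Rényi graph with polynomially large degree $np$ precisely when $M\min\{T,n\}$ is at least of order $n^2p^2\log n$. They also noted that $O(d^2\log n)$ one-step transitions suffice for any graph of maximum degree $d$. Benjamini et al. (2022) studied what the trajectory of one node reveals in a noisy voter model. To our knowledge, no previous result recovers a voter model network from outcomes alone.

For epidemics, networks can be learned from infection times (Netrapalli and Sanghavi, 2012), or from seeds and final infected sets (Amin et al., 2014). There the final state carries spatial information, whereas ours is a single bit. De la Peña et al. (2006) recovered a random walk on a tree from first passage data. Identification of a drift matrix from a Lyapunov equation is studied by Dettling et al. (2023) and Recke and Hansen (2026), using samples of a stationary process. In our problem there are no such samples, and the diagonal of the equation is unknown.

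### 1.2 Summary of our contributions

Let $A$ be irreducible and reversible with zero diagonal. Let $\gamma$ be its spectral gap and $\pi^*$ its smallest stationary probability. Let $\sigma$ be the smallest eigenvalue of the second moment matrix of the monomials of degree at most two in $X_0$. For uniform initial states, $\sigma=1$.

We give a polynomial-time estimator that uses only outcomes and satisfies
$$
\|\hat A-A\|_F\le\left(\frac1{\gamma\pi^*\sigma}\right)^{C}\frac{\sqrt{\log(2/\delta)}}{m^{1/4}}
$$
with probability at least $1-\delta$, where $C$ is an absolute constant. It follows that polynomially many outcomes recover any connected graph, with no assumption on its degrees or expansion.

For regular expanders of fixed degree with uniform initial states, we show that
$$
m=\Theta(n^4\log n)
$$
outcomes are necessary and sufficient. The upper bound uses only $(X_0,\tau)$. The lower bound holds for the relabelings of every individual expander, and it excludes even partial recovery. It follows from showing that one outcome carries $O(n^{-3})$ nats of information about the labeling.

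The upper bounds come from the slow realizations. Late in the process, the surviving opinions typically descend from at most three initial nodes. This makes $\mathbb P_x[\tau>T]$ nearly quadratic in $x$. Its coefficients give linear equations for $A$, and we prove a definiteness property that makes these equations stably solvable.

### 1.3 Organization of the paper

Section 2 gives definitions and background. Section 3 contains the results on consensus time, Theorems 3.1 and 3.2. Section 4 contains the upper bounds, Theorems 4.1 and 4.2, the lower bound, Theorem 4.3, and examples where recovery is impossible. Longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Model formulation

Let $V=\{1,\dots,n\}$ with $n\ge3$. Unless stated otherwise, $A$ is irreducible, $a_{u,u}=0$, and $\pi_ua_{u,v}=\pi_va_{v,u}$, where $\pi$ is the stationary distribution. This covers the random walk on any connected undirected graph with positive edge weights. Put $L=A-I$ and $\Pi=\mathrm{diag}(\pi)$. Let $\pi^*$ and $\pi_{\max}$ be the smallest and largest entries of $\pi$, and let $\gamma$ be the smallest nonzero eigenvalue of $-L$.

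We write $\mathbb P_x$ and $\mathbb E_x$ for the process started from $x$. Since $\pi^\top X_t$ is a bounded martingale,
$$
\mathbb E_x[W]=\pi^\top x. \tag{2.1}
$$

For $S\subseteq V$, write $x_S=\prod_{u\in S}x_u$ and $\pi_S=\prod_{u\in S}\pi_u$. Define
$$
\chi(x)=(x_S)_{|S|\le2},\qquad \sigma=\lambda_{\min}\big(\mathbb E[\chi(X_0)\chi(X_0)^\top]\big),\qquad B=\frac1{\gamma\pi^*\sigma}.
$$
We assume $\sigma>0$; always $\sigma\le1$. Since $\mathrm{tr}A=0$, we have $\gamma\le n/(n-1)\le3/2$. Hence $B\ge2$, and each of $n$, $1/\gamma$, $1/\pi^*$ and $1/\sigma$ is at most $B^2$. The notation $B^{O(1)}$ means at most $B^C$ for an absolute constant $C$.

A *$(d,\gamma_0)$-expander* is a $d$-regular graph for which $A$, the adjacency matrix divided by $d$, has $\gamma\ge\gamma_0>0$. In statements about expanders, $n$ is sufficiently large, and $c,C$ denote positive constants depending only on $d$ and $\gamma_0$.

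Our upper bounds also apply to the asynchronous discrete-time model of Vojnovic and Zhou (2022). If that model reaches consensus in $k$ steps, replacing $k$ by a sum of $k$ independent exponential variables of mean $1/n$ produces a continuous-time outcome.

### 2.2 Coalescing random walks background

Tracing the copying events backward gives each node $v$ at time $t$ an ancestor $\alpha_t(v)$ at time zero, with $X_t(v)=X_0(\alpha_t(v))$. The ancestors are independent of $X_0$. For fixed $t$, they are distributed as the positions at time $t$ of coalescing random walks with generator $L$, one started at each node (Liggett, 1985). Let $\Xi_t=\alpha_t(V)$.

The generator of the voter model maps $x_S$ to $\sum_{u\in S}\sum_va_{u,v}(x_{S\triangle\{u,v\}}-x_S)$. Thus, for any function $g$, the coefficients in $\mathbb E_x[g(X_t)]=\sum_Sc_t(S)x_S$ satisfy
$$
\partial_tc_t(S)=\sum_{u\in S}\Big(\sum_{w\notin S}a_{w,u}\,c_t(S\triangle\{u,w\})-c_t(S)\Big)+\sum_{w,z\notin S}a_{w,z}\,c_t(S\cup\{w,z\}). \tag{2.2}
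$$
The first sum describes $|S|$ walks killed at their first collision.

Let $q_t((u,v),(a,b))$ be the transition kernel of two independent walks killed when they meet. It is reversible with respect to $\pi\otimes\pi$. Let $\lambda$ be the smallest eigenvalue of the negative of its generator. Let $\phi\ge0$ be a corresponding eigenfunction with unit norm in $\ell^2(\pi\otimes\pi)$, extended by zero on the diagonal. The survival probability
$$
s_t(u,v)=\mathbb P[\alpha_t(u)\ne\alpha_t(v)]
$$
satisfies the triangle inequality. Reversibility gives
$$
\sum_{a\ne b}\pi_a\pi_b\,q_t((a,b),(u,v))=\pi_u\pi_v\,s_t(u,v). \tag{2.3}
$$
We put $\bar s_t=\sum_{u,v}\pi_u\pi_vs_t(u,v)$.

For symmetric $A$, the transition probabilities $P_t=e^{tL}$ satisfy
$$
P_t(u,v)\le\frac1n+e^{-\gamma t},\qquad\text{so}\qquad P_t(u,v)\le\frac2n\quad\text{for } t\ge t_1:=\frac{\log n}\gamma. \tag{2.4}
$$

### 2.3 Miscellaneous definitions

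For a matrix $M$, $\|M\|_\infty$ is its largest absolute entry, $\|M\|_{\rm off}$ its largest absolute off-diagonal entry, and $\|M\|_{1,1}$ the sum of its absolute entries. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. For a vector $z$, put $\|z\|_*^2=\sum_uz_u^2/\pi_u$. By Cauchy–Schwarz, $\|z\|_1\le\|z\|_*$.

A symmetric matrix $H$ is *$\kappa$-negative* if $z^\top Hz\le-\kappa\|z\|_*^2$ whenever $\sum_uz_u=0$.

## 3 Consensus time

In this section we describe how the tail of $\tau$ depends on the initial state.

Consensus is reached by time $t$ exactly when $X_0$ is constant on $\Xi_t$. Expanding the indicator of this event gives
$$
\mathbb P_x[\tau\le t]=\sum_{|S|\text{ even}}f_t(S)\,x_S,\qquad f_t(S)=\mathbb E\big[2^{1-|\Xi_t|}\,\mathbb I_{\{S\subseteq\Xi_t\}}\big]. \tag{3.1}
$$
A nonempty set $\Xi_t$ has $2^{|\Xi_t|-1}$ even subsets. Hence the terms with $|S|\ge4$ have absolute sum at most $\mathbb P[|\Xi_t|\ge4]$.

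Define symmetric nonnegative matrices with zero diagonal by
$$
h_t(u,v)=\frac{f_t(\{u,v\})}{\pi_u\pi_v},\qquad r_t(u,v)=\sum_{w,z\notin\{u,v\}}a_{w,z}\frac{f_t(\{u,v,w,z\})}{\pi_u\pi_v},
$$
and put $H_T=\int_T^\infty h_t\,dt$ and $R_T=\int_T^\infty r_t\,dt$. By (2.2) and reversibility, $\partial_th_t=Lh_t+h_tL^\top+r_t$ off the diagonal. Integrating gives the Lyapunov equation
$$
\partial_TH_T=-h_T=LH_T+H_TL^\top+R_T-D_T, \tag{3.2}
$$
where $D_T$ is diagonal with entries $2(AH_T)_{u,u}$.

We will show that $R_T$ is negligible and that $H_T$ is negative definite on vectors with zero sum. The first step concerns two walks. Its last assertion ensures that no diagonal entry of $D_T$ is too small.

**Lemma 3.1.** *We have $\gamma/n\le\lambda\le\gamma$. For all $t\ge0$,*
$$
\|s_t\|_\infty\le e^{-\lambda t}/\pi^*,\qquad \bar s_t\ge(\pi^*)^2e^{-\lambda t}.
$$
*For every node $u$ and $T\ge0$,*
$$
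\int_T^\infty\sum_va_{u,v}\,s_t(u,v)\,dt\ge\frac{\bar s_T}6 .
$$

The next lemma shows that the probability of having four ancestors decays at least at rate $2\lambda$.

**Lemma 3.2.** *Suppose that $\mathbb P[S\subseteq\Xi_{t_0}]\le\beta^{|S|}\pi_S$ for $|S|\in\{2,4\}$, and that $\|s_t\|_\infty\le be^{-\lambda t}$ for all $t$. Put $K=\beta^2be^{\lambda t_0}$. Then, for all $t\ge t_0$, all $x$ and all $u\ne v$,*
$$
\mathbb P_x[\tau>t]\le Ke^{-\lambda t},\qquad\mathbb P[|\Xi_t|\ge4]\le K^2e^{-2\lambda t},\qquad r_t(u,v)\le\pi_{\max}K^2e^{-2\lambda t},
$$
$$
\tfrac14\big(s_t(u,v)-K^2e^{-2\lambda t}\big)\le h_t(u,v)\le Ke^{-\lambda t}.
$$

By Lemma 3.1, the assumptions always hold with $t_0=0$ and $\beta=b=1/\pi^*$, so that $K=(\pi^*)^{-3}$.

**Lemma 3.3.** *Under the assumptions of Lemma 3.2, let $T\ge t_0+1$ and $\rho=e^{-\lambda T}$. Then $H_T$ is $\kappa$-negative with*
$$
\kappa=\frac13\min_u\pi_u(AH_T)_{u,u}-\frac K\lambda e^{-2\gamma(T-t_0)}-\frac{\pi_{\max}K^2\rho^2}\lambda\int_0^Te^{-2(\gamma-\lambda)\theta}d\theta. \tag{3.3}
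$$

*Proof.* Let $\sum_uz_u=0$ and $z_\theta=e^{\theta L^\top}z$. By reversibility, $\Pi^{-1}z_\theta=e^{\theta L}\Pi^{-1}z$. The spectrum of $-L$ on functions of $\pi$-mean zero lies in $[\gamma,2]$, so
$$
e^{-2\theta}\|z\|_*\le\|z_\theta\|_*\le e^{-\gamma\theta}\|z\|_*.
$$
Differentiating $z_\theta^\top H_{T-\theta}z_\theta$ and using (3.2), we obtain
$$
z^\top H_Tz=z_{T-t_0}^\top H_{t_0}z_{T-t_0}+\int_0^{T-t_0}z_\theta^\top(R_{T-\theta}-D_{T-\theta})z_\theta\,d\theta.
$$
The entries of $D_t$ are nonnegative and nonincreasing in $t$. Keeping only $\theta\in[0,1]$ in the term with $D$, and using $2\int_0^1e^{-4\theta}d\theta\ge1/3$, gives the first term of (3.3).

For the other two terms, use $|y^\top My|\le\|M\|_\infty\|y\|_*^2$. Lemma 3.2 gives $\|H_{t_0}\|_\infty\le K/\lambda$ and $\|R_{T-\theta}\|_\infty\le\pi_{\max}K^2\rho^2e^{2\lambda\theta}/\lambda$, which completes the proof. ∎

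**Theorem 3.1.** *There is an absolute constant $C_0$ such that the following hold whenever $\rho=e^{-\lambda T}\le B^{-C_0}$.*

1. *There are numbers $b_1,b_2$ such that, uniformly in $x$ and up to additive errors of at most $B^{C_0}\rho^2$,*
$$
\mathbb P_x[\tau>T]\approx b_1-\sum_{u<v}\pi_u\pi_vh_T(u,v)x_ux_v,\qquad
\mathbb E_x[(\tau-T)_+]\approx b_2-\sum_{u<v}\pi_u\pi_vH_T(u,v)x_ux_v.
$$
2. *$\|LH_T+H_TL^\top+h_T\|_{\rm off}=\|R_T\|_\infty\le B^{C_0}\rho^2$.*
3. *$H_T$ is $\kappa$-negative with $\kappa=(\pi^*)^3\rho/100$.*

*Proof.* Use Lemma 3.2 with $t_0=0$, and note that $K$ and $1/\lambda$ are $B^{O(1)}$. Parts 1 and 2 follow from (3.1), (3.2) and integration over $t\ge T$.

By Lemmas 3.1 and 3.2,
$$
\pi_u(AH_T)_{u,u}\ge(\pi^*)^3\rho/24-B^{O(1)}\rho^2.
$$
Since $\lambda\le\gamma$, the two subtracted terms in (3.3) total at most $B^{O(1)}\rho^2(1+T)$, where $T=\lambda^{-1}\log(1/\rho)$. For sufficiently large $C_0$, we have $T\ge1$ and part 3 follows. ∎

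### 3.1 Consensus time on expanders

On expanders, the polynomial losses can be replaced by constants. The first lemma is a form of the known density and negative correlation bounds for coalescing walks (cf. Arratia, 1981). We include a direct proof in the appendix.

**Lemma 3.4.** *On a $(d,\gamma_0)$-expander, $\mathbb P[S\subseteq\Xi_t]\le(8/(\gamma t))^{|S|}$ for all $S$ and $0<t\le n$.*

**Lemma 3.5.** *On a $(d,\gamma_0)$-expander, $\lambda\le2/(n-1)$, and $ce^{-\lambda t}\le s_t(u,v)\le Ce^{-\lambda t}$ for all $u\ne v$ and $t\ge0$.*

**Theorem 3.2.** *There is $C_1=C_1(d,\gamma_0)$ such that, on every $(d,\gamma_0)$-expander and for $T=C_1n$, the matrix $H_T$ is $c$-negative and $\|R_T\|_\infty\le C$. Moreover, $\mathbb P_x[\tau>t]\le Ce^{-\gamma_0t/n}$ for all $x$ and $t$.*

*Proof.* By Lemmas 3.4 and 3.5, Lemma 3.2 applies with $t_0=n$ and $K\le C$. Since $\gamma_0/n\le\lambda\le3/n$, this gives the bounds on $R_T$ and $\tau$.

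It also gives $\pi_u(AH_T)_{u,u}\ge c\rho-C\rho^2$, and shows that the last term of (3.3) is at most $C\rho^2$. These constants do not depend on $C_1$. As $e^{-3C_1}\le\rho\le e^{-\gamma_0C_1}$, we can fix $C_1\ge2$ so that the first term of (3.3) exceeds the last by a positive constant. The middle term is $O(ne^{-2\gamma_0n})$. ∎

## 4 Parameter estimation

We first use (3.2) to construct estimators, and then prove a matching lower bound for expanders.

### 4.1 Parameter estimation error upper bound

Given estimates $\hat H$ and $\hat h$ of $H_T$ and $h_T$, define the residual of a candidate matrix $M$ by
$$
\mathrm{Res}(M)=\|(M-I)\hat H+\hat H(M-I)^\top+\hat h\|_{\rm off}.
$$
The following lemma shows that a nearly reversible matrix with small residual is close to $A$.

**Lemma 4.1.** *Suppose that $H=H_T$ is $\kappa$-negative, and that $\|\hat H-H\|_\infty$, $\|\hat h-h_T\|_\infty$ and $\|R_T\|_\infty$ are at most $\eta$. Then $\mathrm{Res}(A)\le6\eta$. If $M$ is stochastic with zero diagonal and $\mathrm{Res}(M)\le6\eta$, then $\Delta=M-A$ satisfies*
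$$
2\kappa\sum_{u,v}\frac{\pi_u}{\pi_v}\Delta_{u,v}^2\le12\eta\,\|\Pi\Delta\|_{1,1}+\|\Pi M-M^\top\Pi\|_{1,1}\,\|\Delta H\|_\infty .
$$

*Proof.* For any stochastic matrix, replacing $(\hat H,\hat h)$ by $(H,h_T)$ changes the residual by at most $5\eta$. By (3.2), $\mathrm{Res}(A)\le6\eta$, and $Z=\Delta H+H\Delta^\top$ satisfies $\|Z\|_{\rm off}\le12\eta$.

The matrix $\Pi\Delta$ has zero diagonal, so $|\langle\Pi\Delta,Z\rangle|\le12\eta\|\Pi\Delta\|_{1,1}$. On the other hand, since $\Pi A$ is symmetric,
$$
\langle\Pi\Delta,Z\rangle=2\langle\Pi\Delta,\Delta H\rangle+\langle M^\top\Pi-\Pi M,\Delta H\rangle .
$$
Each row $\Delta_u^\top$ of $\Delta$ sums to zero. Hence
$$
\langle\Pi\Delta,\Delta H\rangle=\sum_u\pi_u\Delta_u^\top H\Delta_u\le-\kappa\sum_u\pi_u\|\Delta_u\|_*^2,
$$
and the claim follows. ∎

Our general estimator has three steps. It needs no knowledge of $A$ or $\mu$.

1. Let $k=\lfloor m/2\rfloor$. Let $T$ be the $\lceil k^{3/4}\rceil$-th largest consensus time among the first $k$ outcomes.
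2. Using the remaining outcomes, regress each of $W$, $\mathbb I_{\{\tau>T\}}$ and $(\tau-T)_+$ on $\chi(X_0)$ by least squares. Let $\hat\pi_u$ be the coefficient of $x_u$ in the first regression. Define $\hat h$ and $\hat H$, with zero diagonal, by dividing the coefficients of $x_ux_v$ in the other two by $-\hat\pi_u\hat\pi_v$.
3. With $\hat\Pi=\mathrm{diag}(\hat\pi)$, let $\hat A$ minimize
$$
\max\{\mathrm{Res}(M),\ \|\hat\Pi M-M^\top\hat\Pi\|_\infty\}
$$
over stochastic matrices $M$ with zero diagonal.

The last step is a linear program. If a step is undefined, the estimator returns an arbitrary stochastic matrix.

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every irreducible reversible $A$ with zero diagonal, every $\mu$ with $\sigma>0$, every $m\ge1$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\|\hat A-A\|_F\le B^C\,\frac{\sqrt{\log(2/\delta)}}{m^{1/4}} .
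$$
*In particular, the law of one outcome determines $A$ within this class.*

**Corollary 4.1.** *Let $A$ be the simple random walk matrix of a connected graph. Let the initial opinions be independent and equal to $1$ with probability $p\in(0,1)$. For an absolute constant $C$, the graph can be recovered exactly in polynomial time, with probability at least $1-1/n$, from $(n/(p(1-p)))^C$ outcomes.*

*Proof.* We have $\pi^*\ge n^{-2}$ and $\gamma\ge1/(2|E|\cdot\text{diameter})\ge n^{-3}$ (Chung, 1997, Lemma 1.9).

The products of at most two of the variables $(x_u-2p+1)/(2\sqrt{p(1-p)})$ form an orthonormal basis of the quadratic polynomials under $\mu$. There are at most $n^2$ of them, and each has monomial coefficients of Euclidean norm at most $1/(2p(1-p))$. Hence $\sigma\ge4p^2(1-p)^2/n^2$.

The nonzero entries of $A$ exceed $1/n$. Apply Theorem 4.1 and threshold $\hat A$ at $1/(2n)$. ∎

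For expanders we obtain the optimal order.

**Theorem 4.2.** *Let $\mu$ be uniform. Given $d$ and $\gamma_0$, a polynomial-time algorithm recovers any $(d,\gamma_0)$-expander exactly, with probability at least $1-1/n$, from $m\ge Cn^4\log n$ independent pairs $(X_0,\tau)$.*

*Proof.* Take $T$ and $\kappa=c$ from Theorem 3.2. For $u\ne v$, put
$$
\hat H_{u,v}=-\frac{n^2}m\sum_{i=1}^mX_0^{(i)}(u)\,X_0^{(i)}(v)\,(\tau_i-T)_+ .
$$
Define $\hat h$ in the same way with $\mathbb I_{\{\tau_i>T\}}$, and give both matrices zero diagonal. They are unbiased by (3.1). By the tail bound in Theorem 3.2 and Bernstein's inequality, all entrywise errors are at most $Cn^3\sqrt{\log n/m}$ with probability at least $1-1/n$. For $m\ge Cn^4\log n$, Lemma 4.1 therefore applies with $\eta=\kappa n/(48d)$.

Let $\mathcal K$ be the polytope of symmetric stochastic matrices with zero diagonal and residual at most $6\eta$. Then $A\in\mathcal K$. For every $M\in\mathcal K$, the difference $\Delta=M-A$ satisfies
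$$
\|\Delta\|_F^2\le\frac1{8d}\|\Delta\|_{1,1}. \tag{4.1}
$$

Start with $A^{(0)}=0$. Given $A^{(j)}$, minimize $\|M-A^{(j)}\|_{1,1}$ over $M\in\mathcal K$. Round each entry of the minimizer to the nearer of $0$ and $1/d$ to obtain $A^{(j+1)}$.

To analyze this iteration we use the cone argument of sparse recovery (Candès and Tao, 2007). Let $k_j$ be the number of entries where $A^{(j)}$ and $A$ differ. Since $A$ is feasible, the minimizer's $\Delta$ has at least half of its $\|\cdot\|_{1,1}$ norm on these entries. Thus $\|\Delta\|_{1,1}\le2\sqrt{k_j}\|\Delta\|_F$, and (4.1) gives $\|\Delta\|_F\le\sqrt{k_j}/(4d)$.

Each incorrectly rounded entry has $|\Delta_{u,v}|\ge1/(2d)$. Hence
$$
k_{j+1}\le4d^2\|\Delta\|_F^2\le k_j/4 .
$$
Since $k_0=nd$, we have $A^{(j)}=A$ after $O(\log n)$ iterations. ∎

### 4.2 Sampling complexity lower bound

The lower bound holds even when only the labeling of the graph is unknown.

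**Theorem 4.3.** *Let $\mu$ be uniform. Fix any $(d,\gamma_0)$-expander $G_0$, and let $G=\Gamma(G_0)$ for a uniformly random permutation $\Gamma$ of $V$. A single outcome on $G$ has mutual information at most $Cn^{-3}$ with $\Gamma$.*

*Consequently, fix $\epsilon\in(0,1]$ and let $\hat G$ be any estimator based on $m$ outcomes that returns at most $nd/2$ edges. For all sufficiently large $n$,*
$$
\mathbb P\big[|E(\hat G)\cap E(G)|\ge\epsilon|E(G)|\big]\le\frac C\epsilon\cdot\frac{m+n^3}{n^4\log n}.
$$

The proof reveals to the estimator all updates after time $t_2:=12t_1$. Given these updates, $(\tau,W)$ is determined by the states of a few nodes at time $t_2$. The next lemma shows that conditioning on these states leaves $X_0$ nearly exchangeable.

For a function $g$ on $\{-1,1\}^n$, let $\bar g$ be its average over coordinate permutations. Expectations of such functions are under the uniform distribution.

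**Lemma 4.2.** *On a $(d,\gamma_0)$-expander, fix distinct nodes $v_1,\dots,v_\ell$ with $1\le\ell\le n^{1/10}$, and signs $w_1,\dots,w_\ell$. Let*
$$
g(x)=\mathbb P_x[X_{t_2}(v_i)=w_i\text{ for all }i\le\ell].
$$
*Then*
$$
\mathbb E\big[g\log(g/\bar g)\big]\le C\ell^6n^{-3}\,\mathbb E[g]+n^{-4}.
$$

### 4.3 Discussion of the assumptions

By (2.1), the consensus time cannot be omitted from the data. The next proposition shows that neither reversibility nor asynchronous updating can simply be dropped. The commutation in its first part is familiar from driven annihilating walks (Schütz, 1995).

**Proposition 4.1.** *The following hold for every initial distribution.*

1. *On $\mathbb Z_n$, let $a_{u,u+1}=p$ and $a_{u,u-1}=1-p$. The law of the outcome does not depend on $p\in[0,1]$.*
2. *Let $k\ge5$. Under synchronous discrete-time updates, the Cayley graphs of $\mathbb Z_{2k}$ generated by $\{\pm1,\pm2\}$ and by $\{k\pm1,k\pm2\}$ give the same law of the outcome. Both graphs are connected and nonbipartite, and they have no common edge.*

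We have not optimized the exponent $C$ or the rate $m^{-1/4}$ in Theorem 4.1. We do not know whether $W$ can be omitted for all irregular graphs, or whether the theorem extends to synchronous updates with lazy nodes.

## Appendix A. Mathematical background

We use three standard inequalities.

**Dvoretzky–Kiefer–Wolfowitz** (Massart, 1990). The empirical distribution function of $k$ i.i.d. variables is uniformly within $\epsilon$ of the true one with probability at least $1-2e^{-2k\epsilon^2}$.

**Bernstein** (Vershynin, 2018, Section 2.8). Let $Y_1,\dots,Y_m$ be i.i.d. with $\mathbb P[|Y_1|>t]\le2e^{-t/b}$ for all $t\ge0$. For $1\le y\le m$, their average is within $O(b\sqrt{y/m})$ of its mean with probability at least $1-2e^{-y}$.

**Fano.** Suppose that an event concerning $(\Gamma,\hat G)$ has probability at most $p_0<1$ under the product of the marginal laws. Then its actual probability is at most $(I(\Gamma;\hat G)+\log2)/\log(1/p_0)$. This follows by applying data processing to its indicator.

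## Appendix B. Consensus time

### B.1 Proof of Lemma 3.1

The norm of $s_t$ in $\ell^2(\pi\otimes\pi)$ is at most $e^{-\lambda t}$, which gives $\|s_t\|_\infty\le e^{-\lambda t}/\pi^*$. The eigenvalue equation gives $s_t\ge e^{-\lambda t}\phi/\|\phi\|_\infty$. Thus $\|s_t\|_\infty\ge e^{-\lambda t}$, and $\bar s_t\ge(\pi^*)^2e^{-\lambda t}$.

The chain of two independent walks has spectral gap $\gamma$, and its Dirichlet form at $\phi$ equals $\lambda$. Hence
$$
\lambda\ge\gamma\,\mathrm{Var}_{\pi\otimes\pi}(\phi). \tag{B.1}
$$
As $\phi$ vanishes on the diagonal, Cauchy–Schwarz gives $\mathrm{Var}(\phi)\ge\sum_u\pi_u^2\ge1/n$.

Next, let $L\psi=-\gamma\psi$ with $\psi\ne0$, and let $u$ and $v$ maximize and minimize $\psi$. Then
$$
e^{-\gamma t}(\psi(u)-\psi(v))=\mathbb E[\psi(\alpha_t(u))-\psi(\alpha_t(v))]\le(\psi(u)-\psi(v))\,s_t(u,v).
$$
So $e^{-\gamma t}\le e^{-\lambda t}/\pi^*$ for all $t$, which gives $\lambda\le\gamma$.

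Finally, put $e_t(u)=\sum_va_{u,v}s_t(u,v)$ and $y_t=s_t\pi$. The backward equation is
$$
\partial_ts_t=Ls_t+s_tL^\top-2\,\mathrm{diag}(e_t).
$$
Since $L^\top\pi=0$, it follows that $\partial_ty_t(u)=(Ly_t)(u)-2\pi_ue_t(u)$.

The triangle inequality gives $|y_t(u)-y_t(v)|\le s_t(u,v)$, so $(Ly_t)(u)\ge-e_t(u)$. Therefore $-\partial_ty_t(u)\le3e_t(u)$, and $\int_T^\infty e_t(u)\,dt\ge y_T(u)/3$. Averaging $s_T(v,w)\le s_T(v,u)+s_T(u,w)$ over $\pi\otimes\pi$ gives $\bar s_T\le2y_T(u)$. ∎

### B.2 Proof of Lemma 3.2

The assertions depend only on the law of $\Xi_t$ at a fixed time, so we may treat $\Xi_t$ as the occupied set of coalescing walks.

Let $S=\{u_1,\dots,u_{2k}\}$ with $k\in\{1,2\}$. If $S\subseteq\Xi_t$, there are distinct $a_1,\dots,a_{2k}\in\Xi_{t_0}$ whose walks end at $u_1,\dots,u_{2k}$ without meeting. These walks are independent until their first meeting. For given $a_1,\dots,a_{2k}$, the probability of this is therefore at most
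$$
\prod_{i=1}^kq_{t-t_0}\big((a_{2i-1},a_{2i}),(u_{2i-1},u_{2i})\big).
$$
Sum over the starting points, and use the assumptions and (2.3). This yields
$$
\mathbb P[S\subseteq\Xi_t]\le\pi_S\,(Ke^{-\lambda t})^k. \tag{B.2}
$$
All the upper bounds follow from (B.2), using
$$
f_t(S)\le\mathbb P[S\subseteq\Xi_t],\qquad\sum_{|S|=j}\pi_S\le1,\qquad\sum_{w,z}a_{w,z}\pi_w\pi_z\le\pi_{\max}.
$$

For the lower bound, $\mathbb P[u,v\in\Xi_t]\ge q_t((a,b),(u,v))$ for every $a\ne b$. By (2.3), this probability is at least $\pi_u\pi_vs_t(u,v)$. By (B.2),
$$
\mathbb P[u,v\in\Xi_t,\ |\Xi_t|\ge4]\le\pi_u\pi_vK^2e^{-2\lambda t}.
$$
When $|\Xi_t|\le3$, the weight $2^{1-|\Xi_t|}$ is at least $1/4$. ∎

### B.3 Proof of Lemma 3.4

Let $N_\theta(u)=|\alpha_\theta^{-1}(u)|$ be the number of descendants of $u$ at time $\theta$. If these form a set $U$ of size $k$, then, by symmetry of $A$, the size increases and decreases by one at the same rate. This rate is
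$$
\sum_{v\in U,\,w\notin U}a_{v,w}\ge\gamma k(n-k)/n .
$$

Put $b=b(\theta)=1+\gamma(t-\theta)/4$, so that $b\le n/2$ for $0\le\theta\le t$. Let
$$
\psi_\theta(k)=1-(1-k/b)_+^2.
$$
For integers $1\le k<b$, the second difference of $\psi_\theta$ at $k$ is at most $-1/b^2$, the jump rate in each direction is at least $\gamma k/2$, and $\partial_\theta\psi_\theta(k)\le\gamma k/(2b^2)$. For $k\ge b$, the second difference is nonpositive and the time derivative vanishes. Thus each $\psi_\theta(N_\theta(u))$ has nonpositive drift.

An update changes at most two family sizes, and changes them in opposite directions. Since $\psi_\theta$ is nondecreasing, the cross terms in the drift of $\prod_{u\in S}\psi_\theta(N_\theta(u))$ are nonpositive. This product is therefore a supermartingale. Its value at time $t$ is $\mathbb I_{\{S\subseteq\Xi_t\}}$, and its initial value is at most $(2/b(0))^{|S|}\le(8/(\gamma t))^{|S|}$. ∎

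### B.4 Proof of Lemma 3.5

The Rayleigh quotient of the constant function on off-diagonal pairs is $2/(n-1)$, which bounds $\lambda$.

We next show that $s_{t_1}(u,v)\ge c$ for all $u\ne v$. Suppose first that $u$ and $v$ are at distance at least $r$. Then $P_{2\theta}(u,v)\le2\theta/r$, by Markov's inequality for the number of jumps. Two independent walks are together at time $\theta$ with probability $P_{2\theta}(u,v)$. After meeting, they both stay put for one time unit with probability $e^{-2}$. Using (2.4),
$$
1-s_{t_1}(u,v)\le e^2\int_0^{t_1+1}P_{2\theta}(u,v)\,d\theta\le e^2\Big(\frac{t_1+1}n+\int_0^\infty\min\Big\{e^{-2\gamma\theta},\frac{2\theta}r\Big\}d\theta\Big).
$$
This is at most $1/2$ for a sufficiently large constant integer $r$.

If $u$ and $v$ are closer than $r$, choose a node $w$ at distance at least $r$ from both. Without loss of generality, $v$ is at least as close to $w$ as $u$ is. A shortest path from $v$ to $w$ then avoids $u$, and reaches distance $r$ from $u$ within $2r$ steps. With probability at least $c$, during the first time unit the walk from $v$ makes exactly these steps and the other walk does not move. This proves the claim.

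By (B.1), $\mathrm{Var}(\phi)=O(1/n)$, so the mean $\bar\phi$ of $\phi$ lies in $[1/2,1]$. By (2.4), $q_{t_1}\le4/n^2$. Consequently,
$$
e^{-\lambda t_1}\phi(u,v)=\sum_{a\ne b}q_{t_1}((u,v),(a,b))\,\phi(a,b)=\bar\phi\,s_{t_1}(u,v)+O(n^{-1/2}).
$$
Hence $c\le\phi\le2$ off the diagonal. Applying the killed semigroup to these inequalities gives both bounds on $s_t$. ∎

## Appendix C. Parameter estimation

### C.1 Proof of Theorem 4.1

Always $\|\hat A-A\|_F\le\sqrt{2n}$. By taking the constant in the theorem large, we may therefore assume that $m\ge B^{C'}\log^2(2/\delta)$ for any prescribed absolute constant $C'$.

**The threshold.** For $a\ne b$,
$$
\mathbb P[X_0(a)\ne X_0(b)]=\tfrac14\mathbb E[(X_0(a)-X_0(b))^2]\ge\sigma/2.
$$
By duality and (2.3),
$$
\mathbb P[\tau>t]\ge\sum_{u,v}\pi_u\pi_v\,\mathbb P[X_t(u)\ne X_t(v)]\ge\frac\sigma2\,\bar s_t.
$$
With Lemmas 3.1 and 3.2, this gives
$$
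B^{-O(1)}e^{-\lambda t}\le\mathbb P[\tau>t]\le\mathbb P[\tau\ge t]\le B^{O(1)}e^{-\lambda t}.
$$

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-2e^{-\sqrt k/8}\ge1-\delta/2$, an independent realization satisfies
$$
\mathbb P[\tau>T\mid T]\le\tfrac54k^{-1/4},\qquad\mathbb P[\tau\ge T\mid T]\ge\tfrac34k^{-1/4}.
$$
On this event, $\rho=e^{-\lambda T}$ satisfies
$$
B^{-O(1)}m^{-1/4}\le\rho\le B^{O(1)}m^{-1/4}, \tag{C.1}
$$
and Theorem 3.1 applies. We condition on such a value of $T$.

**The regressions.** By (2.1) and Theorem 3.1, each of the three responses has the form
$$
\vartheta^\top\chi(X_0)+e(X_0)+\varepsilon.
$$
Here $\vartheta$ contains the desired coefficients, $|e|\le B^{O(1)}\rho^2$, and $\mathbb E[\varepsilon\mid X_0]=0$. By Lemma 3.2, $\varepsilon$ has an exponential tail with scale $B^{O(1)}$.

Let $\hat\Sigma$ be the empirical second moment matrix of $\chi(X_0)$, which has dimension at most $n^2$. The least squares error is $\hat\Sigma^{-1}$ times the empirical mean of $\chi(X_0)(e(X_0)+\varepsilon)$. Apply Bernstein's inequality to the entries of $\hat\Sigma$ and to the empirical means of $\chi(X_0)\varepsilon$. With probability at least $1-\delta/2$, we have $\hat\Sigma\succeq(\sigma/2)I$, and every coefficient has error at most
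$$
B^{O(1)}\big(\rho^2+\sqrt{\log(2/\delta)/m}\big).
$$
In particular, $\hat\pi_u\ge\pi_u/2$. The entries of $h_T$ and $H_T$ are $B^{O(1)}$, so division by $\hat\pi_u\hat\pi_v$ changes only the power of $B$. By (C.1), each of
$$
\|\hat\pi-\pi\|_\infty,\quad\|\hat h-h_T\|_\infty,\quad\|\hat H-H_T\|_\infty,\quad\|R_T\|_\infty
$$
is at most some $\eta=B^{O(1)}\sqrt{\log(2/\delta)/m}$.

**The linear program.** Its objective at $A$ is at most $6\eta$. Hence $\mathrm{Res}(\hat A)\le6\eta$ and $\|\Pi\hat A-\hat A^\top\Pi\|_\infty\le8\eta$. For $\Delta=\hat A-A$, Lemma 4.1 gives
$$
2\kappa\pi^*\|\Delta\|_F^2\le\big(12n+8n^{5/2}\|H_T\|_\infty\big)\,\eta\,\|\Delta\|_F.
$$
Since $\kappa=(\pi^*)^3\rho/100\ge B^{-O(1)}m^{-1/4}$, the theorem follows. ∎

### C.2 Proof of Lemma 4.2

Write
$$
\mathbb P_x[X_t(v_i)=w_i\text{ for all }i]=\sum_Sc_t(S)x_S.
$$
Put $\nu_t=c_t(\emptyset)$ and $\nu=\nu_{t_2}=\mathbb E[g]$. Let $\zeta=2\ell/n$ and $\xi=n\zeta^2=4\ell^2/n$, so that $4/n\le\xi\le4n^{-4/5}$.

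**Step 1: preliminary bounds.** Given the updates up to time $t$, the event is either impossible or prescribes the values of $x$ on $\Lambda=\{\alpha_t(v_1),\dots,\alpha_t(v_\ell)\}$. The indicator of such a subcube has coefficients $\pm2^{-|\Lambda|}$ on the subsets of $\Lambda$, and zero elsewhere. Hence
$$
\sum_{|S|=j}|c_t(S)|\le\frac{\ell^j}{j!}\nu_t. \tag{C.2}
$$
For $t\ge t_1$, we also have $|c_t(S)|\le\mathbb P[S\subseteq\Lambda]\le\zeta^{|S|}$. Indeed, choose one of the $\ell$ walks for each element of $S$. The chosen walks must not meet, so (2.4) applies to them independently. Thus
$$
N_t:=\max_S\zeta^{-|S|}|c_t(S)|\le1\qquad\text{for }t\ge t_1.
$$

**Step 2: bounds relative to $\nu$.** The last sum in (2.2) has absolute value at most $\xi\zeta^{|S|}N_t$. In particular, $|\partial_t\nu_t|\le\xi N_t$.

On sets of size $j\ge1$, the first sum in (2.2) generates a symmetric substochastic kernel. This kernel contracts the maximum norm, and its entries at time $t_1$ are at most $j!(2/n)^j$. Variation of constants and (C.2) give
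$$
|c_t(S)|\le\zeta^{|S|}\Big(\nu_{t-t_1}+t_1\xi\sup_{t-t_1\le\theta\le t}N_\theta\Big).
$$
Let $M_i=\sup\{N_t:it_1\le t\le t_2\}$. For $1\le i\le10$, we obtain
$$
M_{i+1}\le\nu+(t_1+t_2)\xi M_i\le\nu+n^{-1/2}M_i.
$$
Since $M_1\le1$, it follows that
$$
M:=M_{11}\le2\nu+n^{-5}. \tag{C.3}
$$

**Step 3: distance from exchangeable functions.** The function $\bar g$ is the orthogonal projection of $g$ onto the functions whose coefficients depend only on $|S|$. We bound the distance one degree at a time. Degree zero contributes nothing. Degrees $j\ge3$ contribute to its square at most
$$
\sum_{j\ge3}\frac{n^j}{j!}\zeta^{2j}M^2\le\xi^3M^2.
$$

For degrees one and two, we solve (2.2) on $[t_2-t_1,t_2]$, where $N_t\le M$.

The vector $c$ of degree-one coefficients satisfies $\partial_tc=Lc+F$, with $\|F\|_2\le\xi^{3/2}M$. Its initial norm is at most $\xi^{1/2}M$. Orthogonally to constants, $e^{tL}$ contracts at rate $\gamma$, and $e^{-\gamma t_1}=1/n\le\xi$. At time $t_2$, the vector is therefore within $(1+1/\gamma)\xi^{3/2}M$ of a constant vector.

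Regard the degree-two coefficients as a symmetric matrix $c$ with zero diagonal. It satisfies
$$
\partial_tc=Lc+cL-D+F,
$$
where $D$ is diagonal with entries $2(Ac)_{u,u}$. Here
$$
\|D\|_F\le2\sqrt n\,\zeta^2M\le\xi^{3/2}M,\qquad\|F\|_F\le\xi^2M,
$$
and the initial Frobenius norm is at most $\xi M$. The operator $c\mapsto Lc+cL$ is self-adjoint with spectral gap $\gamma$, and its kernel consists of the constant matrices. At time $t_2$, the matrix is thus within $(1+2/\gamma)\xi^{3/2}M$ of a constant matrix.

Combining the degrees gives
$$
\mathbb E[(g-\bar g)^2]\le C\ell^6n^{-3}M^2. \tag{C.4}
$$

**Step 4: relative entropy.** Since $g\le1$, every permutation-invariant set $U$ satisfies
$$
\mathbb E[g\log(g/\bar g)\,\mathbb I_U]\le\mathbb E[\bar g\log(1/\bar g)\,\mathbb I_U]. \tag{C.5}
$$
If $\nu<n^{-5}$, take $U$ to be the whole cube. By concavity, the right side is at most $\nu\log(1/\nu)\le n^{-4}$.

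Otherwise, $M\le3\nu$ by (C.3). Let $U=\{x:|\sum_ux_u|>n^{2/3}\}$. By (C.5) and Hoeffding's inequality, $U$ contributes at most $2e^{-n^{1/3}/2}\le n^{-4}$.

For $x\notin U$, a random permutation of $x$ lies in a given subcube of codimension $j\le\ell$ with probability at least $2^{-j}(1-2n^{-1/3})^\ell\ge2^{-j-1}$. Step 1 then shows that $\bar g(x)\ge\nu/2$. Now use
$$
g\log(g/\bar g)\le(g-\bar g)^2/\bar g+(g-\bar g).
$$
The last term has zero integral over the complement of $U$. By (C.4), this complement contributes at most $C\ell^6n^{-3}\nu$. ∎

### C.3 Proof of Theorem 4.3

Run the voter model on $G_0$, independently of $\Gamma$. Then $(\Gamma X_0,\tau,W)$ is an outcome on $G$, where $\Gamma X_0$ denotes the relabeled initial state.

**Revealing the late updates.** Let $\mathcal G$ denote all updates after time $t_2$. It is independent of $(\Gamma,X_0,X_{t_2})$. Let $\tilde\Xi_t$ be the set of nodes at time $t_2$ that have descendants at time $t_2+t$. This set shrinks from $V$ to a single node, losing one node at a time. List the nodes as $v_1,\dots,v_n$ in reverse order of their removal, so that $v_1$ is the survivor. The list and the removal times are functions of $\mathcal G$.

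Define
$$
\ell=\min\{i:X_{t_2}(v_i)\ne X_{t_2}(v_1)\},
$$
with $\ell=\infty$ if $X_{t_2}$ is constant. If $\ell<\infty$, then $W=X_{t_2}(v_1)$, and $\tau-t_2$ is the removal time of $v_\ell$.

**The tail of $\ell$.** For $1\le k\le n$, put $t=n/\sqrt k$. If $\ell>k$, then either $|\tilde\Xi_t|\ge k$ or $\tau\le t_2+t$. Lemma 3.4 gives
$$
\mathbb P[|\tilde\Xi_t|\ge k]\le\binom nk\Big(\frac8{\gamma t}\Big)^k\le\Big(\frac{8e}{\gamma\sqrt k}\Big)^k.
$$

The process $Y_\theta=\frac12\sum_uX_\theta(u)$ makes jumps of $\pm1$ at equal rates, with total rate at most $n$. Since $X_0$ is uniform, it follows that $\mathbb E[e^{yY_\theta}]\le e^{ny^2(\theta+1)}$ for $|y|\le1$. Taking $y=\pm1/(4(\theta+1))$ yields
$$
\mathbb P[\tau\le\theta]=\mathbb P[|Y_\theta|=n/2]\le2e^{-n/(16(\theta+1))}.
$$
Since $t\ge\sqrt n\ge t_2+1$, we conclude that
$$
\mathbb P[\ell>k]\le Ce^{-c\sqrt k}. \tag{C.6}
$$

**Information in one outcome.** Put $\ell_0=\lfloor n^{1/10}\rfloor$. Let $\omega=(\ell,W)$ if $\ell\le\ell_0$, and $\omega=*$ otherwise. Since $(\tau,W,\mathcal G,\omega)$ is independent of $\Gamma$,
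$$
I(\Gamma;\Gamma X_0,\tau,W)\le I(\Gamma;\Gamma X_0\mid\tau,W,\mathcal G,\omega).
$$
The event $\omega=*$ contributes at most $n\,\mathbb P[\ell>\ell_0]$, because $X_0$ consists of $n$ bits. On its complement, $(\mathcal G,\omega)$ determines $(\tau,W)$.

Fix $\mathcal G$ and a value $\omega=(j,w)$. This value occurs exactly when $X_{t_2}$ equals $w$ at $v_1,\dots,v_{j-1}$ and $-w$ at $v_j$. Let $g$ be the corresponding function in Lemma 4.2. The conditional probability of this value is $\mathbb E[g]$. Given it, $X_0$ has density $g/\mathbb E[g]$, and $\Gamma X_0$ has density $\bar g/\mathbb E[g]$. Its contribution to the conditional mutual information is therefore $\mathbb E[g\log(g/\bar g)]$.

Sum over $(j,w)$ and average over $\mathcal G$. Lemma 4.2 and (C.6) give
$$
I(\Gamma;\Gamma X_0,\tau,W)\le Cn^{-3}\,\mathbb E[\ell^6\,\mathbb I_{\{\ell\le\ell_0\}}]+2\ell_0n^{-4}+n\,\mathbb P[\ell>\ell_0]\le Cn^{-3}.
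$$

**Recovery of edges.** The outcomes are independent given $\Gamma$, so $I(\Gamma;\hat G)\le Cm/n^3$.

Fix a graph $F$ with at most $nd/2$ edges. If $F$ shares at least $\epsilon nd/2$ edges with $G$, then $\Gamma$ maps some matching of $G_0$ of size $k=\lceil\epsilon n/4\rceil$ into $F$. There are at most $2^{nd/2}$ such matchings. Each is mapped into $F$ with probability at most
$$
(nd)^k\frac{(n-2k)!}{n!}\le\Big(\frac{e^2d}n\Big)^k.
$$
For large $n$, the total probability is at most $p_0=\exp(-\epsilon n\log n/5)$. Fano's inequality completes the proof. ∎

### C.4 Proof of Proposition 4.1

For part 1, let $U_u^\pm$ be the update in which $u$ copies $u\pm1$, viewed as an operator on functions of the state. Put $\mathcal L^\pm=\sum_u(U_u^\pm-I)$. The generator is $p\mathcal L^++(1-p)\mathcal L^-$.

The updates $U_u^+$ and $U_v^-$ commute unless $v\in\{u,u+1\}$. If $v=u$, performing both has the effect of the later one. If $v=u+1$, it has the effect of the earlier one. Up to sign, the commutator of $\mathcal L^+$ and $\mathcal L^-$ is therefore
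$$
\sum_u\big[(U_u^--U_u^+)+(U_u^+-U_{u+1}^-)\big]=0.
$$
Moreover, $\mathcal L^+-\mathcal L^-$ annihilates the indicator of each consensus state, because a lone dissenter conforms at rate one under either generator. Applying the semigroup to these indicators shows that $\mathbb P_x[\tau\le t,W=w]$ does not depend on $p$.

For part 2, let $J$ be the shift by $k$. The two matrices are $A$ and $JA$, where $JA=AJ$ and $J^2=I$. If $X_t$ is the synchronous process for $A$, then $J^tX_t$ is the synchronous process for $JA$, and the two have the same outcome. The first graph is connected and contains triangles, so $A^2=(JA)^2$ is irreducible. Hence the second graph is also connected and nonbipartite. The generating sets are disjoint for $k\ge5$. ∎
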